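# Which cross-correlation maps are compatible with Matérn marginals? A characterization up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose two processes on $\mathbb R^d$ have prescribed nonstationary Matérn covariances with uniformly smooth, nondegenerate parameter functions. We determine, up to a constant factor in amplitude, which functions can be their co-located cross-covariance. The criterion is a recursion on wavelet coefficients, and its sufficiency rests on an explicit construction. For constant smoothnesses $\nu_1\le\nu_2$ there is a transition at $\nu_2=d/2$. Above it, a continuous compactly supported function has an attainable nonzero multiple exactly when it lies in the Sobolev space of order $\nu_1+d/2$. At or below it, Hölder regularity of order $\nu_1+\nu_2$ suffices, and this order is sharp. For any number of variables with a common smoothness, a continuous, uniformly positive definite field of correlation matrices is compatible with stationary Matérn marginals of some common range if and only if its entries satisfy the criterion. For Gaussian processes with constant smoothnesses, we also find the minimax rate for estimating the co-located cross-covariance when the joint model is only assumed to be valid.

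**Keywords:** Cross-covariance; Matérn; Minimax rate; Multivariate; Nonstationary; Trace class; Wavelets

## 1. Introduction

The dependence between two environmental variables is seldom the same everywhere. Temperature and precipitation, for example, can be negatively correlated over a continent and positively correlated over the neighboring ocean. A modeler often has a satisfactory covariance for each variable and a map of their correlation, and needs to know whether any joint model has all three.

To fix notation, let $C_1,C_2$ be covariance functions on $\mathbb R^d$. A function $C_{12}(x,y)$, not necessarily symmetric, is *valid* if it is the cross-covariance of a bivariate process with direct covariances $C_1$ and $C_2$. We call $r$ *attainable* if $r(x)=C_{12}(x,x)$ for some valid $C_{12}$, and put
$$\|r\|_A=\inf\{t>0:\ r/t\text{ is attainable}\},$$
with $\inf\emptyset=\infty$. A function is attainable exactly when $\|r\|_A\le1$ (Lemma 8).

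Kleiber and Nychka [16] met this problem when they made the multivariate Matérn model nonstationary. They multiplied a Matérn cross-covariance by a coefficient $\beta_{12}(x,y)$, and showed that the Schur product argument certifies validity only for constant coefficients. They also observed that nonconstant coefficients often work in practice. Since the Matérn factor is positive, every valid $C_{12}$ has their product form. Asking which maps $\beta_{12}(x,x)$ are possible is therefore the same as asking which $r$ are attainable.

Kleiber and Genton [15] gave sufficient conditions for varying correlation when each variable has a nugget effect. The coregionalization model of Gelfand et al. [8] and the conditional approach of Cressie and Zammit-Mangion [5] produce varying correlations, but do not in general preserve both prescribed marginals. Bounds on a constant correlation within stationary parametric families appear in Gneiting et al. [12], Emery et al. [7] and Giorgi and Wallin [10]. Genton and Kleiber [9] list the description of the cross-covariances compatible with two given marginals as an open problem. Abstractly, these correspond to contraction operators [2], but that does not say which maps lie on their diagonals.

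We give a condition on $r$ that is both necessary and sufficient, up to a constant factor. It holds in every dimension, needs no nugget, and allows spatially varying smoothness. It shows that validity by itself forces a precise amount of regularity on a correlation map, which in turn determines how well the map can be estimated.

Section 2 contains the characterization and its extensions to unequal ranges and several variables. Section 3 treats estimation, Section 4 gives examples, and Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2. Attainable cross-covariances

The nonstationary Matérn covariance [19, 20, 16] is
$$C(x,y)=\frac{\sigma(x)\sigma(y)}{|\Sigma(x,y)|^{1/2}}\,\mathcal M_{\nu(x,y)}\Big(\big\{(x-y)'\Sigma(x,y)^{-1}(x-y)\big\}^{1/2}\Big).\tag{1}$$
Here $\mathcal M_\nu(s)=s^\nu K_\nu(s)$, $\Sigma(x,y)=\frac12(\Sigma(x)+\Sigma(y))$ and $\nu(x,y)=\frac12(\nu(x)+\nu(y))$. We call (1) *regular* if $\sigma,\nu,\Sigma$ and all their derivatives are bounded, and if $\sigma$, $\nu$ and the eigenvalues of $\Sigma$ have positive lower bounds. Stationary Matérn covariances are regular. Let $\nu_i$ be the smoothness function of $C_i$, with constant bounds $0<\nu_-\le\nu_i\le\nu_+$, and write
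$$\underline\nu=\min(\nu_1,\nu_2),\qquad\overline\nu=\max(\nu_1,\nu_2).$$

A dyadic cube $Q$ of level $j(Q)$ has side $2^{-j(Q)}$ and lower corner $x_Q$. Fix an integer $M>2\nu_++d$ and a tensor product Daubechies basis $(\psi_\lambda)$ of class $C^{M+1}$, with scaling functions at level zero [6, 18]. Each index $\lambda$ is attached to a cube $Q_\lambda$ of level $j(\lambda)\ge0$, with at most $2^d$ indices per cube. We normalize so that the functions $2^{j(\lambda)d/2}\psi_\lambda$ are orthonormal, and write $f_\lambda=2^{j(\lambda)d}\int f\psi_\lambda$.

We say $\lambda$ lies *under* $Q$ if $Q_\lambda\subseteq Q$. Then $\psi_\lambda$ is supported in $Q^*=x_Q+2^{-j(Q)}[0,L]^d$, for a fixed integer $L$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on the regular covariances and the basis.

### 2.1. The criterion

Let $w$ be a positive weight on the dyadic cubes from some top level $-m\le0$ downward, and write $w(\lambda)=w(Q_\lambda)$. Take a sequence $z=(z_\lambda)$, a number $t\ge0$ and a level $J\ge0$. Set $\xi_Q=0$ for $j(Q)>J$, and compute from fine cubes to coarse ones
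$$\xi_Q=\bigg(\Big(\sum_{Q_\lambda=Q}z_\lambda^2+\sum_{P\text{ child of }Q}\xi_P^2\Big)^{1/2}-t\,w(Q)\bigg)_+.\tag{2}$$
Each cube absorbs up to $t\,w(Q)$ and passes the excess to its parent. Let $|z|_w$ be the infimum of those $t$ for which, for every $J$, the excess vanishes at all top level cubes.

For fixed $t$ and $J$, the cost of (2) is linear in the number of cubes involved. The recursion is the hierarchical soft thresholding that Jenatton et al. [14] used for sparse coding.

For cubes of level at least zero, define
$$u(Q)=2^{-j(Q)\overline\nu(x_Q)},\qquad v(Q)=2^{-j(Q)\underline\nu(x_Q)},\qquad \mathcal N(r)=\big|\big(r_\lambda/v(\lambda)\big)_\lambda\big|_u .$$

**Theorem 1.** *Let $C_1,C_2$ be regular Matérn covariances on $\mathbb R^d$. Every attainable function is continuous, and there is a constant $\Lambda$ such that, for every continuous $r$,*
$$\Lambda^{-1}\mathcal N(r)\le\|r\|_A\le\Lambda\,\mathcal N(r).\tag{3}$$
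*Thus $r$ is attainable if $\mathcal N(r)\le1/\Lambda$, and is not attainable if $\mathcal N(r)>\Lambda$. Some nonzero multiple of $r$ is attainable if and only if $\mathcal N(r)<\infty$.*

The theorem also holds with $r$ replaced, inside $\mathcal N$, by the corresponding correlation map or by $\beta_{12}(x,x)$. These differ from $r$ by smooth factors that change $\|\cdot\|_A$ by a bounded ratio, as shown after Lemma 11.

Call $r$ *admissible* if $\|r\|_A<\infty$. Write $W^s$ for the $L^2$ Sobolev space and $\mathcal C^\alpha$ for the Hölder–Zygmund space on $\mathbb R^d$.

**Corollary 2.** *In Theorem 1 let $\nu_1,\nu_2$ be constant, and consider continuous functions of compact support.*

*(a) If $\overline\nu>d/2$, then $r$ is admissible if and only if $r\in W^{\underline\nu+d/2}$.*

*(b) If $\overline\nu\le d/2$ and $\alpha>0$, then all such functions in $\mathcal C^\alpha$ are admissible if and only if $\alpha\ge\nu_1+\nu_2$.*

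*(c) If $\overline\nu\le d/2$, then all such functions in $W^{\underline\nu+d/2}+\mathcal C^{\nu_1+\nu_2}$ are admissible, but some admissible functions lie outside this sum.*

Once the smoother variable passes $d/2$, further smoothness has no effect on the admissible class. At or below that value, the two classical spaces together do not describe the class.

### 2.2. Unequal ranges and the construction

Dilating both covariances by the same factor is only a change of units. The next result is uniform in the ratio of the two ranges.

**Theorem 3.** *Let $C_1$ and $C_2^0$ be regular, with smoothness functions $\nu_1,\nu_2$. For an integer $m\ge0$, let $C_2(x,y)=C_2^0(2^{-m}x,2^{-m}y)$. Define*
$$w_1(Q)=2^{-j(Q)\nu_1(x_Q)}\ \ (j(Q)\ge0),\qquad w_2(Q)=2^{-(j(Q)+m)\nu_2(2^{-m}x_Q)}\ \ (j(Q)\ge-m).$$
*Then attainable functions are continuous, and for continuous $r$,*
$$\|r\|_A\asymp\inf\big\{|z|_{w_2}+|z'|_{w_1}:\ r_\lambda=w_1(\lambda)z_\lambda+w_2(\lambda)z'_\lambda\text{ for all }\lambda\big\},\tag{4}$$
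*with constants independent of $m$.*

Let $H_i$ be the reproducing kernel Hilbert space of $C_i$. A family $(f_n)$ is *Bessel with bound $B$* if $\|\sum c_nf_n\|\le B\|c\|_2$ for all finitely supported $c$. The main step toward sufficiency is the following interpolation result.

**Proposition 4.** *In the setting of Theorem 3, fix $i\in\{1,2\}$. Let $z$ be supported on finitely many levels, with $|z|_{w_i}\le1$. There is a Bessel family $(g_\lambda)$ in $H_i$ such that $g_\lambda$ equals the constant $z_\lambda$ on $Q_\lambda^*$, and $g_\lambda\equiv0$ whenever $z_\lambda=0$. Its bound is $\lesssim1$, uniformly in $z$ and $m$.*

Let $(g_\lambda)\subset H_2$ and $(g'_\lambda)\subset H_1$ interpolate $z$ and $z'$ in this way, up to level $J$. Then
$$C_{12}(x,y)=\sum_{j(\lambda)\le J}\big\{w_1(\lambda)\psi_\lambda(x)\,g_\lambda(y)+g'_\lambda(x)\,w_2(\lambda)\psi_\lambda(y)\big\}\tag{5}$$
has diagonal $\sum_{j(\lambda)\le J}r_\lambda\psi_\lambda$. It is valid once $|z|_{w_2}+|z'|_{w_1}$ is below a fixed constant. In this model a fine feature of one variable is correlated with features of the other at the same and coarser scales.

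### 2.3. Any number of variables

When the common range is free, the unspecified constant disappears. For constants $\nu_1,\dots,\nu_p>0$, put $\nu_{ij}=(\nu_i+\nu_j)/2$ and
$$\gamma_{ij}=\frac{\Gamma(\nu_{ij})}{\Gamma(\nu_{ij}+d/2)}\left\{\frac{\Gamma(\nu_i+d/2)\Gamma(\nu_j+d/2)}{\Gamma(\nu_i)\Gamma(\nu_j)}\right\}^{1/2}.$$
These are the correlation bounds of the parsimonious Matérn model [12]. Let $\mathcal N_{ij}$ denote $\mathcal N$ for the pair $\nu_i,\nu_j$, and let
$$C_i^\varepsilon(x,y)=2^{1-\nu_i}\Gamma(\nu_i)^{-1}\mathcal M_{\nu_i}(|x-y|/\varepsilon).$$

**Theorem 5.** *Let $R(x)$, $x\in\mathbb R^d$, be a continuous field of symmetric $p\times p$ matrices with unit diagonal. Suppose $(R_{ij}(x)/\gamma_{ij})\ge\theta I$ for all $x$ and some $\theta\in(0,1)$. The following are equivalent.*

*(i) For some $\varepsilon>0$, $R$ is the co-located correlation of a process with direct covariances $C_1^\varepsilon,\dots,C_p^\varepsilon$.*

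*(ii) The same holds for all sufficiently small $\varepsilon>0$.*

*(iii) $\mathcal N_{ij}(R_{ij})<\infty$ for all $i\ne j$.*

With a common smoothness, $\gamma_{ij}=1$ and the matrix hypothesis is just uniform positive definiteness.

## 3. Estimation

Suppose we observe $N$ independent realizations $(Z_1^{(\ell)},Z_2^{(\ell)})$ of a mean zero Gaussian process at $n\ge2$ fixed sites $s_1,\dots,s_n\in[0,1]^d$. As in [16], we smooth co-located products:
$$\hat r(x)=\sum_{k=1}^nK(x,s_k)\,\frac1N\sum_{\ell=1}^NZ_1^{(\ell)}(s_k)Z_2^{(\ell)}(s_k).\tag{6}$$
For a fixed constant $K_0$ and all $x\in[0,1]^d$, we require measurable weights such that:

- $K(x,s_k)=0$ when $|x-s_k|>K_0n^{-1/d}$;
- $\sum_k|K(x,s_k)|\le K_0$;
- $\sum_kK(x,s_k)f(s_k)=f(x)$ for all polynomials $f$ of degree less than $M$.

Piecewise Lagrange interpolation on a regular grid with at least $M$ points per side has these properties.

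The error analysis in [16] assumes a twice differentiable cross-covariance. Theorem 1 lets us dispense with smoothness assumptions on the cross-covariance. For constant smoothnesses, define
$$\epsilon_n=\begin{cases}n^{-(\nu_1+\nu_2)/d},&\overline\nu<d/2,\\ n^{-\underline\nu/d-1/2}\log n,&\overline\nu=d/2,\\ n^{-\underline\nu/d-1/2},&\overline\nu>d/2.\end{cases}$$

**Theorem 6.** *Let $C_1,C_2$ be regular with constant smoothnesses. For any sites and any estimator $\hat r$,*
$$\sup_{C_{12}\ \mathrm{valid}}\ \mathbb E\int_{[0,1]^d}\big(\hat r(x)-C_{12}(x,x)\big)^2dx\ \gtrsim\ \frac1N+\epsilon_n^2 .$$
*For the estimator (6), with weights as above, the reverse inequality holds with a constant that also depends on $K_0$.*

On regular grids, then, the parametric rate $1/N$ is achievable exactly when $\epsilon_n^2\lesssim1/N$.

## 4. Examples

### 4.1. Planar processes

For $d=2$ and compactly supported maps, Corollary 2 and Theorem 6 give the following.

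| Smoothnesses | Admissible maps | Minimax risk on a grid |
|---|---|---|
| $\nu_1=\nu_2=1/2$ | include $\mathcal C^1$; the order is sharp | $N^{-1}+n^{-1}$ |
| $\nu_1=\nu_2=1$ | include $\mathcal C^2$; the order is sharp | $N^{-1}+n^{-2}\log^2n$ |
| $\nu_1=1/2,\ \nu_2>1$ | exactly $W^{3/2}$ | $N^{-1}+n^{-3/2}$ |
| $\nu_1=\nu_2=2$ | exactly $W^3$ | $N^{-1}+n^{-3}$ |

The last row has the smoothness used for climate model output in [16]. Consider a Lipschitz correlation map whose gradient jumps across a smooth coastline. With exponential marginals it is attainable at small amplitude. With regular marginals of smoothness two, it is not attainable at any nonzero amplitude.

### 4.2. A trace class criterion

By duality, Theorem 1 also decides when multiplication between Sobolev spaces is trace class.

**Corollary 7.** *Let $0<\nu_1\le\nu_2$ be constants, let $a_i=\nu_i+d/2$, and let $V\in W^{-a_1}$ be a real distribution. The trace norm of $(1-\Delta)^{-a_1/2}V(1-\Delta)^{-a_2/2}$ on $L^2(\mathbb R^d)$ is comparable to*
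$$\sum_{j(Q)\ge0}2^{-j(Q)\nu_2}\Big(\sum_{\lambda\text{ under }Q}4^{-j(\lambda)\nu_1}\langle V,\psi_\lambda\rangle^2\Big)^{1/2}.\tag{7}$$

Janson and Peetre [13] obtained Besov criteria for related bilinear forms. The case $d=1$, $a_1=a_2=1$ is closely related to the operators of Aleksandrov et al. [1], who left a gap between their necessary and sufficient trace class conditions. Langer et al. [17] later gave a trace class criterion for canonical systems, and we claim no novelty in that case.

## 5. Discussion

The marginals enter Theorem 1 only through the norms of $H_1$ and $H_2$. The theorem therefore also holds for continuous stationary covariances with spectral densities comparable to Matérn densities.

We have not determined the best constant in (3), so the criterion does not settle attainability when $\mathcal N(r)$ lies between $1/\Lambda$ and $\Lambda$. The cross-covariances (5) are multiresolution expansions rather than closed form Matérn functions. Finally, a map given only on a subset of $\mathbb R^d$ is attainable there exactly when it has an attainable extension (Lemma 8). A recursion acting directly on values at scattered sites remains to be found.

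## Appendix

We begin with four lemmas. The first is classical [2], and the second is essentially in [14].

**Lemma 8.** *A function $C_{12}$ is valid if and only if $C_{12}(x,y)=\langle TC_2(\cdot,y),C_1(\cdot,x)\rangle_{H_1}$ for a contraction $T:H_2\to H_1$. The attainable set is convex, symmetric and closed under pointwise limits. If $(f_n)\subset H_1$ and $(g_n)\subset H_2$ are Bessel with bounds $B_1,B_2$, then $\sum_nf_n(x)g_n(y)/(B_1B_2)$ is valid. A valid cross-covariance on a subset extends to a valid one on $\mathbb R^d$.*

**Proof.** Validity means that, for all finite sums,
$$\Big|\sum_{k,l}a_kb_lC_{12}(x_k,y_l)\Big|\le\Big\|\sum_ka_kC_1(\cdot,x_k)\Big\|_{H_1}\Big\|\sum_lb_lC_2(\cdot,y_l)\Big\|_{H_2}.$$
The Riesz representation theorem gives $T$. The contractions form a convex symmetric set, compact in the weak operator topology. For Bessel families, take $T=\sum_n\langle\cdot,g_n\rangle f_n$, which has norm at most $B_1B_2$. For the extension, set $T=0$ on the orthogonal complement of the span on which it is defined. $\square$

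**Lemma 9.** *We have $|z|_w\le t$ if and only if*
$$z=\sum_Qw(Q)b^Q,\qquad b^Q\text{ supported under }Q,\quad\|b^Q\|_2\le t.\tag{8}$$
*In particular, $|\cdot|_w$ is a norm and is monotone in the values $|z_\lambda|$. If $z$ is also supported on finitely many levels, one can take $b^Q=\theta_Qe_Q$ with $0\le\theta_Q\le t$, where:*

- *$e_Q$ is zero or a unit vector, supported under $Q$ and within the support of $z$;*
- *for $P\subseteq Q$, the restriction of $e_Q$ to the indices under $P$ is a nonnegative multiple of $e_P$.*

**Proof.** First restrict all sequences to levels at most $J$. Write $z1_Q$ for the restriction of $z$ to the indices under $Q$. Let $\mathcal K_Q$ be the compact set of sums $\sum_{P\subseteq Q}w(P)b^P$ allowed by (8). It is the orthogonal sum of the sets $\mathcal K_P$ over the children $P$, enlarged by a ball of radius $tw(Q)$. Induction gives $\xi_Q=\operatorname{dist}(z1_Q,\mathcal K_Q)$, which proves the equivalence for each $J$. Each coordinate of (8) involves finitely many cubes, so a diagonal subsequence gives the general case.

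For the last statement, define from fine cubes to coarse ones
$$\zeta^Q=z1_{\{\lambda:Q_\lambda=Q\}}+\sum_{P\text{ child of }Q}\xi_Pe_P,\qquad e_Q=\frac{\zeta^Q}{\|\zeta^Q\|_2},\qquad\theta_Q=\min\Big(t,\frac{\|\zeta^Q\|_2}{w(Q)}\Big),$$
with $0/0=0$. Induction gives $z1_Q-\sum_{P\subseteq Q}w(P)\theta_Pe_P=\xi_Qe_Q$, which vanishes at the top level. Both listed properties follow from the formula for $\zeta^Q$. $\square$

For the next two lemmas, fix a regular covariance (1) and put $w(Q)=2^{-j(Q)\nu(x_Q)}$. Since $\nu$ is Lipschitz and $j2^{-j}$ is bounded, $w(Q)\asymp2^{-j(Q)\nu(x)}$ whenever $|x-x_Q|\lesssim2^{-j(Q)}$. Hence
$$w(P)\lesssim2^{-(j(P)-j(Q))\nu_-}w(Q)\quad\text{if }j(P)\ge j(Q)\text{ and }P^*\cap Q^*\neq\emptyset.\tag{9}$$
Let $H^\nu$ consist of the uniformly convergent sums $f=\sum c_\lambda w(\lambda)\psi_\lambda$ with $\|f\|_\nu=\|c\|_2<\infty$. Define
$$\|f\|_{j,k}^2=2^{jd}\sum_{|\alpha|\le k}4^{-j|\alpha|}\int4^{j\nu(x)}|\partial^\alpha f(x)|^2dx .$$
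An *atom* for $Q$ is a function $\phi$ supported within $O(2^{-j(Q)})$ of $x_Q$, with $|\partial^\alpha\phi|\lesssim2^{j(Q)|\alpha|}$ for $|\alpha|\le M$. The following estimates are standard for constant $\nu$ [18].

**Lemma 10.** *(a) $\|\sum_{j\ge0}f_j\|_\nu^2\lesssim\sum_j\|f_j\|_{j,M}^2$.*

*(b) If $f_j$ is the level $j$ part of $f\in H^\nu$, then $\sum_j\|f_j\|_{j,M+1}^2\lesssim\|f\|_\nu^2$.*

*(c) If $\phi_n$ is an atom for $Q_n$ and each cube occurs boundedly often, then $(w(Q_n)\phi_n)$ is Bessel in $H^\nu$ with bound $\lesssim1$.*

**Proof.** Let $j(\lambda)=k$. For $k\le j$, Cauchy–Schwarz gives $|(f_j)_\lambda|\lesssim2^{kd/2}\|f_j\|_{L^2(Q_\lambda^*)}$. For $k>j$, the wavelet annihilates polynomials of degree less than $M$, so
$$|(f_j)_\lambda|\lesssim2^{kd/2-kM}\|\nabla^Mf_j\|_{L^2(Q_\lambda^*)}.$$
Divide by $w(\lambda)$ and sum the squares over level $k$. The resulting $\ell^2$ norm is at most a constant times $\|f_j\|_{j,M}$, multiplied by $2^{-(j-k)(\nu_-+d/2)}$ in the first case and by $2^{-(k-j)(M-\nu_+-d/2)}$ in the second. Young's inequality gives (a). Part (b) follows from the bounded overlap of supports at each level. The same overlap bound, together with (a), gives (c). $\square$

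**Lemma 11.** *The reproducing kernel Hilbert space $H$ of a regular covariance (1) equals $H^\nu$, with equivalent norms.*

**Proof.** We use the scale mixture of [19, 20]. Let $\varphi_{x,h}$ be the Gaussian density with mean $x$ and covariance $h^2\Sigma(x)$, and put $A_h(x)=(4\pi)^{d/4}2^{\nu(x)/2}\sigma(x)h^{\nu(x)}$. The identity $\mathcal M_\nu(s)=2^\nu\int_0^\infty h^{2\nu}e^{-h^2-s^2/(4h^2)}dh/h$ gives
$$C(x,y)=\int_0^\infty\!\!\int A_h(x)\varphi_{x,h}(\tau)\,A_h(y)\varphi_{y,h}(\tau)\,d\tau\;h^de^{-h^2}\frac{dh}h .$$
Set $S_hg(x)=A_h(x)\int\varphi_{x,h}(\tau)g(\tau)A_h(\tau)^{-1}d\tau$. By the feature space description of a reproducing kernel space, $H$ consists of the functions $f=\int_0^\infty S_hg_h\,dh/h$, and $\|f\|_H^2$ is the least value of
$$\mathcal E(g)=\int_0^\infty h^{-d}e^{h^2}\|g_h/A_h\|_{L^2}^2\,\frac{dh}h .$$

*The inclusion $H\subseteq H^\nu$.* For $h\le1$ and $|\alpha|\le M$,
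$$\big|\partial_x^\alpha\big(A_h(x)\varphi_{x,h}(\tau)\big)\big|\lesssim A_h(x)h^{-|\alpha|-d}e^{-c|x-\tau|^2/h^2}.$$
Young's inequality gives $\|S_hg\|_{j,M}^2\lesssim h^{-d}\|g/A_h\|_{L^2}^2$ for $2^{-j-1}<h\le2^{-j}$. For $h>1$ the same argument gives $\|S_hg\|_{0,M}\lesssim h^{\nu_++1}\|g/A_h\|_{L^2}$, and this growth is absorbed by the factor $e^{h^2}$ in $\mathcal E$. Split the integral for $f$ over these ranges of $h$. Cauchy–Schwarz and Lemma 10(a) give $\|f\|_\nu^2\lesssim\mathcal E(g)$.

*The inclusion $H^\nu\subseteq H$.* Let $0<\delta<1$ and $h\le\delta2^{-j}$. With $\varphi_x$ the centered Gaussian density of covariance $\Sigma(x)$,
$$S_hg(x)-g(x)=\int\varphi_x(\omega)\big\{g(x+h\omega)-g(x)+E_h(x,\omega)g(x+h\omega)\big\}d\omega,$$
where $E_h(x,\omega)=A_h(x)/A_h(x+h\omega)-1$. The derivatives of $\log A_h$ are $O(1+|\log h|)$. Thus, for $|\alpha|\le M$,
$$|\partial_x^\alpha E_h|\lesssim h(1+|\log h|)e^{c'|\omega|},\qquad|\partial_x^\alpha\varphi_x(\omega)|\lesssim e^{-c|\omega|^2}.$$
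Since $jh\le1$, translation by $h\omega$ increases $\|\cdot\|_{j,k}$ by a factor of at most $e^{c'|\omega|}$. Consequently
$$\|g(\cdot+h\omega)-g\|_{j,M}\lesssim\delta|\omega|e^{c'|\omega|}\|g\|_{j,M+1}.$$
The Leibniz rule and Minkowski's inequality now give, uniformly in $j$,
$$\|S_hg-g\|_{j,M}\lesssim\delta(1+|\log\delta|)\,\|g\|_{j,M+1}.\tag{10}$$

Given $f\in H^\nu$ with level parts $f_j$, take $g_h=f_j/\log2$ for $\delta2^{-j-1}<h\le\delta2^{-j}$, and $g_h=0$ for $h>\delta$. Put $\tilde f=\int S_hg_h\,dh/h$. By (10) and Lemma 10, we can fix $\delta$ so that $\|f-\tilde f\|_\nu\le\frac12\|f\|_\nu$ for all $f$. For this $\delta$, Lemma 10(b) gives $\|\tilde f\|_H^2\le\mathcal E(g)\lesssim\|f\|_\nu^2$. Repeating the step on $f-\tilde f$ and summing the geometric series yields $\|f\|_H\lesssim\|f\|_\nu$. $\square$

By Lemmas 10 and 11, multiplication by a function with bounded derivatives of orders $0,\dots,M$ is bounded on $H_1$. By Lemma 8 it is then bounded for $\|\cdot\|_A$. This justifies the remark after Theorem 1.

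Dilation carries (9) and Lemmas 10 and 11 over to the covariance $C_2$ of Theorem 3 with unchanged constants. In particular, $H_2$ has the Riesz basis $(w_2(\kappa)\tilde\psi_\kappa)$, where the $\tilde\psi_\kappa$ are the basis functions dilated by $2^m$, attached to cubes of level at least $-m$. The two systems $(\psi_\lambda)$ and $(\tilde\psi_\kappa)$ agree at all levels $j\ge1$.

**Proof of Proposition 4.** Write $w=w_i$, and let $z=\sum_Pw(P)\theta_Pe_P$ as in Lemma 9 with $t=1$. We interpolate part of $z$, leaving a remainder of norm at most $1/2$.

*Step 1: splitting the cubes.* Let $D$ be an integer, chosen below. Call the cubes in the first $D$ levels *top* cubes. Every other cube $P$ has an ancestor $Q$ exactly $D$ levels above it; put $\alpha_P=\langle e_Q,e_P\rangle\ge0$. Among the $2^{Dd}$ such descendants of $Q$, choose $P_0$ maximizing $\alpha_P$. Call a descendant $P$ *near* if $|x_P-x_{P_0}|_\infty\le(L+1)2^{-j(P)}$, and *far* otherwise.

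Each $Q$ has at most $(2L+3)^d$ near descendants, whatever the value of $D$. By (9), we can fix $D$ so that their weights always sum to at most $w(Q)/2$. Let
$$z^{\rm near}=\sum_{P\text{ near}}w(P)\theta_Pe_P .$$
Grouping these terms by $Q$, Lemma 9 gives $|z^{\rm near}|_w\le1/2$. The support of $z^{\rm near}$ lies within that of $z$.

*Step 2: orthogonal vectors.* Define
$$h_P=e_P\quad(P\text{ top}),\qquad h_P=e_P-\frac{\alpha_P}{\alpha_{P_0}}e_{P_0}\quad(P\text{ far}),$$
with $0/0=0$. These are analogues of unbalanced Haar functions [11]. We have $\|h_P\|_2\le\sqrt2$. For far $P$ with ancestor $Q$, the vector $h_P$ is supported under $Q$ and is orthogonal to $e_Q$.

Let $P,P'$ be far, with ancestors $Q,Q'$. If $Q\ne Q'$ have the same level, then $h_P$ and $h_{P'}$ have disjoint supports. If $j(Q')\ge j(Q)+D$, then $Q'$ lies in $P$, lies in $P_0$, or is disjoint from both. In each case the restriction of $h_P$ to $Q'$ is a multiple of $e_{Q'}$, so $h_P\perp h_{P'}$.

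Sort the far cubes by level modulo $D$ and by position within their ancestor, and sort the top cubes by level. This splits $(h_P)$ into at most $D(2^{Dd}+1)$ orthogonal families. Hence
$$\sum_{P\text{ top or far}}\langle h_P,c\rangle^2\lesssim\|c\|_2^2.\tag{11}$$

*Step 3: interpolation.* Let $\chi$ be smooth, equal to one on $[0,L]^d$ and supported in $[-1,L+1]^d$. Put $\chi_P(x)=\chi(2^{j(P)}(x-x_P))$. Then $\chi_P=1$ on $P^*$. If $P$ is far, then also $\chi_P=0$ on $P_0^*$, because the two corners differ by at least $(L+2)2^{-j(P)}$ in some coordinate. Define the finite sums
$$g_\lambda=\sum_{P\text{ top or far}}\theta_P\,h_P(\lambda)\,w(P)\chi_P .$$
We have $\sum_\lambda c_\lambda g_\lambda=\sum_P\theta_P\langle h_P,c\rangle w(P)\chi_P$. By (11) and Lemmas 10(c) and 11, $(g_\lambda)$ is Bessel in $H_i$ with bound $\lesssim1$.

If $h_P(\lambda)\ne0$, then either $\lambda$ lies under $P$, or $P$ is far and $\lambda$ lies under $P_0$. In the first case $h_P(\lambda)=e_P(\lambda)$ and $\chi_P=1$ on $Q_\lambda^*$. In the second case $\chi_P=0$ on $Q_\lambda^*$. Therefore, on $Q_\lambda^*$,
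$$g_\lambda=\sum_{P\text{ top or far}}w(P)\theta_Pe_P(\lambda)=z_\lambda-z_\lambda^{\rm near}.$$
If $z_\lambda=0$, then every $e_P(\lambda)$ vanishes and $g_\lambda\equiv0$.

Apply the same construction, rescaled, to $z^{\rm near}$ and to each later remainder. The remainders tend to zero coordinatewise and the Bessel bounds decrease geometrically. The sum of the resulting families has the required properties. $\square$

**Proof of Theorem 3.** *Sufficiency.* Take $z,z'$ as in (4) and truncate them at level $J$, which does not increase their norms. By Lemma 10(c), $(w_i(\lambda)\psi_\lambda)$ is Bessel in $H_i$ for $i=1,2$. Proposition 4 and Lemma 8, applied to (5), give
$$\Big\|\sum_{j(\lambda)\le J}r_\lambda\psi_\lambda\Big\|_A\lesssim|z|_{w_2}+|z'|_{w_1}.$$
Since $r$ is continuous, these partial sums converge to it pointwise. Lemma 8 gives the same bound for $r$.

*Necessity.* Let $r$ be attainable. Writing the contraction of Lemma 8 in the two Riesz bases gives
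$$r=\sum_{\lambda,\kappa}T_{\lambda\kappa}\,w_1(\lambda)w_2(\kappa)\,\psi_\lambda\tilde\psi_\kappa,\qquad\|T\|_{\ell^2\to\ell^2}\lesssim1 .$$
The weights decay geometrically in the level, so the series converges absolutely and uniformly. In particular, $r$ is continuous.

As in a paraproduct decomposition [3], split according to which factor is finer. The terms with $j(\lambda)\ge j(\kappa)$ sum to
$$r'=\sum_\kappa w_2(\kappa)F_\kappa,\qquad F_\kappa=\sum_{j(\lambda)\ge j(\kappa)}T_{\lambda\kappa}w_1(\lambda)\psi_\lambda\tilde\psi_\kappa .$$
Each product $\psi_\lambda\tilde\psi_\kappa$ here is an atom for $Q_\lambda$, and the columns of $T$ have norm $\lesssim1$. Thus Lemma 10(c) gives
$$\sum_\eta\big((F_\kappa)_\eta/w_1(\eta)\big)^2\lesssim1.\tag{12}$$
Also, $F_\kappa$ is supported in $Q_\kappa^*$. When $j(\kappa)\ge0$, (9) gives $|F_\kappa|\lesssim w_1(\kappa)$.

Put $z_\eta=r'_\eta/w_1(\eta)$, and first consider the contribution of indices with $j(\kappa)\ge j(\eta)$. For these,
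$$|(F_\kappa)_\eta|\lesssim2^{-(j(\kappa)-j(\eta))d}w_1(\kappa).$$
At level $k$, only $O(2^{(k-j(\eta))d})$ such coefficients are nonzero. By (9), the total contribution to $z_\eta$ is $O(w_2(\eta))$. Assigning it to the cube $Q_\eta$ in (8) shows that this part has $|\cdot|_{w_2}\lesssim1$.

The remaining part is $\sum_Qw_2(Q)b^Q$, where
$$b^Q_\eta=\sum_{j(\kappa)=j(Q)}\frac{w_2(\kappa)}{w_2(Q)}\,\frac{(F_\kappa)_\eta}{w_1(\eta)}\quad\text{if }Q_\eta\subsetneq Q,$$
and $b_\eta^Q=0$ otherwise. Only the boundedly many $\kappa$ with $Q_\kappa^*\cap Q^*\ne\emptyset$ contribute. By (9) and (12), $\|b^Q\|_2\lesssim1$. Hence $|z|_{w_2}\lesssim1$.

The other terms of $r$ sum to
$$r''=\sum_\lambda w_1(\lambda)G_\lambda,\qquad G_\lambda=\sum_{j(\kappa)>j(\lambda)}T_{\lambda\kappa}w_2(\kappa)\tilde\psi_\kappa\psi_\lambda .$$
Using the rows of $T$, we get $\|G_\lambda\|_{H_2}\lesssim1$ and $|G_\lambda|\lesssim w_2(\lambda)$. Repeat the argument with $w_1$ and $w_2$ exchanged. The analogue of (12) is needed only for $j(\eta)>j(\lambda)\ge0$, where the two bases agree. So $z'_\eta=r''_\eta/w_2(\eta)$ satisfies $|z'|_{w_1}\lesssim1$. Homogeneity completes the proof. $\square$

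**Proof of Theorem 1.** Take $m=0$ in Theorem 3. For $\lambda$ under $Q$ and $x=x_{Q_\lambda}$,
$$w_2(Q)w_1(\lambda)\asymp2^{-j(Q)(\nu_1(x)+\nu_2(x))}\,2^{-(j(\lambda)-j(Q))\nu_1(x)}.$$
The product $u(Q)v(\lambda)$ satisfies the same estimate with $\underline\nu(x)$ in the last exponent. Thus $w_2(Q)w_1(\lambda)\lesssim u(Q)v(\lambda)$, and the two sides are comparable when $\nu_1(x)\le\nu_2(x)$. The same holds with the labels exchanged.

By Lemma 9, the inequalities show that $\mathcal N(r)$ is at most a constant times the infimum in (4). For the reverse bound, put $z_\lambda=r_\lambda/v(\lambda)$ and $z'_\lambda=0$ when $\nu_1(x_{Q_\lambda})\le\nu_2(x_{Q_\lambda})$, and exchange the roles of $z$ and $z'$ otherwise. Comparability and Lemma 9 give $|z|_{w_2}+|z'|_{w_1}\lesssim\mathcal N(r)$. $\square$

From now on the smoothnesses are constant. Put $B_J=\sum_{k=0}^J2^{k(d/2-\overline\nu)}$. We use two consequences of Lemma 9.

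**(U)** If $|z|_u\le1$, then for each $J$ we can write $z=z^{(1)}+z^{(2)}$ as follows. Under each unit cube, $z^{(1)}$ has $\ell^2$ norm at most $B_J$. The sequence $z^{(2)}$ vanishes at levels up to $J$, and $|z^{(2)}_\lambda|\lesssim2^{-J\overline\nu}$. To see this, let $z^{(1)}$ collect the terms of (8) with $j(Q)\le J$, and note that terms of equal level have disjoint supports.

**(F)** Choose at most one index under each level $J$ subcube of $[0,1)^d$. Let $z$ equal $2^{-Jd/2}B_J$ on these indices and zero elsewhere. Then $|z|_u\le1$. Indeed, for $j(Q)\le J$, let $b^Q$ equal $2^{-(J-j(Q))d/2}$ on the chosen indices under $Q$.

**Proof of Corollary 2.** Let $z_\lambda=r_\lambda/v(\lambda)$. By [18], $r\in W^{\underline\nu+d/2}$ if and only if $z\in\ell^2$. For $0<\alpha<M$, we have $r\in\mathcal C^\alpha$ if and only if $r_\lambda=O(2^{-j(\lambda)\alpha})$. By Lemma 9, each of the conditions $z\in\ell^2$ and $z_\lambda=O(u(\lambda))$ implies $|z|_u<\infty$. This proves all the sufficiency claims.

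If $\overline\nu>d/2$, then $B_J$ is bounded. So (U) and compact support give $z\in\ell^2$ for admissible $r$, proving (a).

For (b), let $\alpha<\nu_1+\nu_2$. Take $r_\lambda=2^{-j(\lambda)\alpha}$ under $[0,1)^d$ and zero elsewhere. The level $J$ part of $z$ has norm at least $2^{J(d/2+\underline\nu-\alpha)}$. This is not $O(B_J)$, so $r$ is not admissible by (U).

For (c), choose $J_n$ with $B_{J_n}\ge4^n$. Take $z^n$ as in (F) for $J_n$, with one index under every subcube. Place these indices at a single level, different for each $n$, and so fine that $2^{-n}z^n_\lambda\ge n\,u(\lambda)$ on them. Then $z=\sum_{n\ge1}2^{-n}z^n$ has $|z|_u\le1$, so it defines a compactly supported admissible function. After subtracting any sequence that is $O(u(\lambda))$, the $n$th block still has norm at least $2^{-n-1}B_{J_n}$ for large $n$. The difference is therefore not in $\ell^2$. $\square$

**Proof of Theorem 5.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 1. Assume (iii).

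Write $C_i^\varepsilon$ as the self-convolution of a nonnegative, even Bessel kernel $k_i^\varepsilon\in L^2$. By Parseval's identity, $\int k_i^\varepsilon k_j^\varepsilon=\gamma_{ij}$. Fix $i\ne j$ and put $r=R_{ij}$. Then $q_\varepsilon=k_i^\varepsilon k_j^\varepsilon/\gamma_{ij}$ is a probability density of the form $\varepsilon^{-d}q(\cdot/\varepsilon)$. Write $\|\cdot\|_{A,\varepsilon}$ for the attainability norm of this pair at range $\varepsilon$. We first show that
$$\|r-q_\varepsilon*r\|_{A,\varepsilon}\to0\qquad(\varepsilon\to0).\tag{13}$$
Constants may now depend on $r$.

Let $2^{-J-1}<\varepsilon\le2^{-J}$ with $J\ge1$. Matérn spectral densities with ranges in $(1/2,1]$ are uniformly comparable, so $\|f\|_{A,\varepsilon}\asymp\|f(2^{-J}\cdot)\|_{A,1}$. Split $r=r^{\rm lo}+r^{\rm hi}$ into the levels less than $J$ and the rest.

The normalized coefficients of $r^{\rm hi}(2^{-J}\cdot)$ are those of $r^{\rm hi}$ multiplied by $2^{-J\underline\nu}$. In (8), this rescaling increases the weights of cubes of level at least $J$. The terms from coarser cubes have total norm $\lesssim1$ under each level $J$ cube. They can be assigned to that cube, whose new weight is one. Hence $\|r^{\rm hi}\|_{A,\varepsilon}\lesssim2^{-J\underline\nu}$. The same bound holds for $q_\varepsilon*r^{\rm hi}$, because averaging translates preserves validity when the marginals are stationary.

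Next, $|r_\lambda|\lesssim2^{-j(\lambda)\underline\nu}$. So $r^{\rm lo}(2^{-J}\cdot)$ is uniformly bounded, and its derivatives of orders $1,\dots,M+1$ are $O(\delta_J)$, where
$$\delta_J=\sum_{0\le k<J}2^{k-J}2^{-k\underline\nu}\to0.$$
The derivatives of $(r^{\rm lo}-q_\varepsilon*r^{\rm lo})(2^{-J}\cdot)$ of orders $0,\dots,M$ are then bounded by a constant times $\int q(\omega)\min(1,\delta_J|\omega|)\,d\omega$, which tends to zero. Its coefficients are thus $o(1)\,2^{-j(\lambda)M}$, uniformly in $\lambda$. Since $M>\nu_i+\nu_j$, Theorem 1 gives (13).

Let $B(x)=\{(R_{ij}(x)/\gamma_{ij})-\theta I\}/(1-\theta)$, which is a correlation matrix. The kernel convolution model (compare [22])
$$C'_{ij}(x,y)=\int k_i^\varepsilon(x-\tau)k_j^\varepsilon(y-\tau)B_{ij}(\tau)\,d\tau$$
is nonnegative definite and has the prescribed marginals. Its co-located cross-covariances are $q_\varepsilon*R_{ij}/(1-\theta)$.

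By (13), for small $\varepsilon$ each function $(R_{ij}-q_\varepsilon*R_{ij})/\theta$, $i<j$, comes from an operator $T_{ij}$ as in Lemma 8 of norm at most $1/(p-1)$. Put $T_{ji}=T_{ij}^*$ and $T_{ii}=I$. The block operator $(T_{ij})$ is nonnegative, so it defines a second model $C''$ with the prescribed marginals. The mixture $(1-\theta)C'+\theta C''$ has co-located correlation $R$. $\square$

**Proof of Theorem 6.** When $J\ge1$ and $2^{Jd}\asymp n$, we have $\epsilon_n\asymp2^{-J(\underline\nu+d/2)}B_J$.

*Upper bound.* The variance of (6) is $O(1/N)$, since the fourth moments and $\sum_k|K(x,s_k)|$ are bounded. By Theorem 1, $z_\lambda=r_\lambda/v(\lambda)$ has $|z|_u\lesssim1$, so (U) applies up to a constant.

For $j\le J$, polynomial reproduction and Taylor's theorem bound the bias at $x$ from level $j$ by a constant times
$$2^{-(J-j)M}2^{-j\underline\nu}\max\{|z_\lambda|:\ j(\lambda)=j,\ |x_{Q_\lambda}-x|\lesssim2^{-j}\}.$$
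By (U), its norm in $L^2([0,1]^d)$ is $\lesssim2^{-(J-j)M}2^{-j(\underline\nu+d/2)}B_J$. Since $M>\underline\nu+d/2$, these bounds sum to $O(\epsilon_n)$.

The bias at $x$ from all finer levels is at most a constant times
$$2^{-J\underline\nu}\Big(2^{-J\overline\nu}+\sum_{j(Q)=J,\ |x_Q-x|\lesssim2^{-J}}\|z^{(1)}1_Q\|_2\Big).$$
By (U) and $B_J\ge2^{J(d/2-\overline\nu)}$, its $L^2$ norm is also $O(\epsilon_n)$.

*Lower bound.* We may assume $\nu_1\le\nu_2$, so that $w_1=v$ and $w_2=u$. A site lies in at most $(L+1)^d$ of the sets $Q^*$ of a given level. We can therefore choose $2^{Jd}\asymp n$ so that at least half of the level $J$ subcubes of $[0,1)^d$ have $Q^*$ inside $[0,1]^d$ and free of sites. Take $z$ as in (F), with one level $J$ index for each such cube.

By Proposition 4 and Lemma 8, the functions $\pm c\sum_\lambda v(\lambda)\psi_\lambda(x)g_\lambda(y)$ are valid for a fixed $c>0$. Both vanish whenever $x$ is a site, so they give the data the same distribution. Their diagonals are at $L^2$ distance $\asymp2^{-J(\underline\nu+d/2)}B_J\asymp\epsilon_n$. Every estimator therefore has risk $\gtrsim\epsilon_n^2$ under one of them.

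Finally, with $\chi$ as in the proof of Proposition 4, the function $t\chi(x)\chi(y)/(\|\chi\|_{H_1}\|\chi\|_{H_2})$ is valid for $0\le t\le1$. The two observed vectors of one realization have at most one nonzero canonical correlation, and it is at most $t$. For $t=1/(2\sqrt N)$, the Kullback–Leibler divergence of the data from the model $t=0$ is at most $-\frac N2\log(1-t^2)\le\frac14$. The two diagonals are at $L^2$ distance $\asymp N^{-1/2}$. Pinsker's inequality and Le Cam's two point bound [21, Chapter 2] give risk $\gtrsim1/N$. $\square$

**Proof of Corollary 7.** Take stationary Matérn marginals, so that $H_i=W^{a_i}$. Since $W^{a_1}$ is an algebra, the form $\langle V,fg\rangle$ is bounded on $W^{a_1}\times W^{a_2}$. The trace norm in question is the supremum of $\langle V,\sum_nf_ng_n\rangle$ over finite Bessel families with bound one. By Lemma 9, (7) is the supremum of $\langle V,\sum_\lambda z_\lambda v(\lambda)\psi_\lambda\rangle$ over finitely supported $z$ with $|z|_u\le1$.

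For $r=\sum_nf_ng_n$, Theorem 1 gives $\mathcal N(r)\lesssim1$, and the wavelet series of $r$ converges in $W^{a_1}$. So the first supremum is at most a constant times the second. Conversely, Proposition 4 writes $\sum z_\lambda v(\lambda)\psi_\lambda$ as the finite sum $\sum(v(\lambda)\psi_\lambda)g_\lambda$, with both families Bessel with bounds $\lesssim1$. This gives the reverse inequality. $\square$
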